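# CYCLING OF THE MULTIPLIERS IN BETHEL'S ALLOCATION ALGORITHM WITH TAKE-ALL STRATA

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Bethel's (1986) algorithm solves the multivariate allocation problem by building a weighted average of the variance constraints. This paper studies the weights when every line search is exact. Without bounds on the sample sizes they always converge, even if the optimal weights are not unique. When the bounds $1\le n_i\le N_i$ are imposed in each one-constraint subproblem, the allocations still converge, but the weights and the averaged hyperplanes need not. In an example with five strata and nine variables, the limit points of the hyperplanes form the boundary of a triangle. The same construction shows that the iterates of the Frank–Wolfe algorithm with exact line search can fail to converge for a differentiable, piecewise quadratic convex function on a simplex, from an open set of starting points.

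Keywords: Lagrange multipliers, take-all strata, cyclic projections, Frank–Wolfe algorithm.

## SUMMARY

An allocation algorithm produces sample sizes, and it also produces multipliers which indicate what each precision requirement costs. Bethel showed that his sample sizes converge by showing that a sequence of hyperplanes converges. In a footnote he left open how to incorporate bounds on the sample sizes automatically.

This paper examines how far that argument extends. If no bound is reached at the optimum, its conclusion can be strengthened to cover the individual multipliers. If three strata are completely enumerated, even the hyperplanes can fail to converge. The three strata are then released from their bounds in turn, by vanishing amounts, and each turn lasts about twice as long as the one before.

## INTRODUCTION

Bethel (1986) proposed visiting the constraints of an allocation problem in cyclic order and averaging each into a single working constraint. The weights in that average are normalized Lagrange multipliers, and Bethel (1989) used such multipliers for sensitivity analysis. Mazumder and Wang (2023) studied the same cyclic search for smooth convex functions on polytopes and obtained a rate for the objective values. For ordinary coordinate descent, Luo and Tseng (1992) proved convergence of the iterates for a class of problems with nonunique solutions. The present method differs in that every step shrinks all the earlier weights, and the step lengths can have an infinite sum.

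The closest negative results are those of Bolte and Pauwels (2022) for block coordinate descent and Bolte, Combettes and Pauwels (2024) for the algorithm of Frank and Wolfe (1956). Their objectives are constructed from infinite sequences of prescribed level sets. The latter examples lie in the plane, have any finite order of smoothness, and cover several step rules. The examples below need more dimensions and concern exact searches only, but their objectives are elementary: one is the cost of a stratified sample, and the other is the squared distance to an orthant. No earlier example of either kind is known to the author.

Suppose there are $L$ strata and $p$ variables, and put $x_i=1/n_i$. The problem is to minimize

$$C(x)=\sum_i c_i/x_i\qquad\text{subject to}\qquad a_j'x\le1,\quad 1\le j\le p. \tag{1}$$

Here $c_i>0$, the $a_j$ are nonzero and nonnegative, and every stratum has a positive coefficient in some constraint. The *unbounded problem* requires only $x_i>0$. The *bounded problem* requires

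$$1/N_i\le x_i\le1. \tag{2}$$

In the bounded problem it is assumed that a census satisfies every constraint strictly and that $x=(1,\dots,1)'$ violates every constraint. This says only that the variance tolerances are positive and that vacuous constraints have been deleted. The unique optimum is denoted by $x^*$.

The next section describes the algorithm. The example occupies the third section, and the fourth proves convergence of the weights when no bound is reached. The fifth treats the Frank–Wolfe algorithm.

## THE ALGORITHM

Let $D$ be the convex hull of the $a_j$. For $a\in D$, let $x(a)$ minimize $C$ under the one constraint $a'x\le1$, and put $G(a)=C(x(a))$. In the unbounded problem, allowing $x_i=\infty$ when $a_i=0$,

$$G(a)=\Big[\sum_i(c_ia_i)^{1/2}\Big]^2 .$$

In the bounded problem, (2) is included in the definition of $x(a)$, which is then the Neyman allocation with bounds.

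Start with $a^{(1)}=a_1$. At step $n$, take $j\equiv n+1 \pmod p$ and set

$$a^{(n+1)}=(1-\beta_n)a^{(n)}+\beta_na_j, \tag{3}$$

where $\beta_n$ is the smallest number in $[0,1]$ that maximizes $G(a^{(n+1)})$. Put $x^{(n)}=x(a^{(n)})$ and $H^{(n)}=\{x:a^{(n)\prime}x=1\}$. The *weights* $\alpha^{(n)}$ are obtained from (3) by replacing each $a_j$ with the $j$-th unit vector, so that $a^{(n)}=\sum_j\alpha^{(n)}_ja_j$.

For the unbounded problem this is the algorithm in formula (10) of Bethel (1986). Multiplying the constraints by positive constants before averaging leaves the $H^{(n)}$ unchanged. It transforms the weights by a fixed homeomorphism of the simplex, and so does not affect whether they converge.

**Lemma 1.** In the bounded problem, consider a search along $a_\beta=(1-\beta)a+\beta a_j$, and let $\beta<1$. If $x(a_\beta)$ violates constraint $j$, every maximizer is at least $\beta$. If it satisfies constraint $j$ strictly, every maximizer is at most $\beta$. The allocation at a maximizer satisfies both $a'x\le1$ and $a_j'x\le1$, the latter with equality if the step is positive.

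*Proof:* Let $x=x(a_\beta)$ and $\delta(\beta)=(a_j-a)'x$. Some coordinate of $x$ is below 1, and raising it lowers the cost. Hence $a_\beta'x=1$, and

$$a_\gamma'x=1+(\gamma-\beta)\delta(\beta).$$

For the same reason $G(a_\gamma)<G(a_\beta)$ whenever $(\gamma-\beta)\delta(\beta)<0$. Since $a_j'x-1=(1-\beta)\delta(\beta)$, the first two assertions follow.

The allocation $x(a)$ is continuous in $a$, because it is unique, the box is compact, and the census is strictly feasible. At a maximizer, therefore, $\delta\le0$ if $\beta<1$, and $\delta\ge0$ if $\beta>0$. Taking $\gamma=0$ and $\gamma=1$ gives the last assertion. ∎

The bounds do not prevent convergence of the sample sizes. The proof is the outer approximation argument of Haugazeau (1968); see also Combettes (2000).

**Theorem 1.** In the bounded problem, $x^{(n)}\to x^*$.

*Proof:* By Lemma 1, $x^{(n+1)}$ is feasible for the problem defining $x^{(n)}$. Since $C$ is strongly convex on the box, there is $c>0$ with

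$$C(x^{(n+1)})-C(x^{(n)})\ge c\,\|x^{(n+1)}-x^{(n)}\|^2 .$$

Also $C(x^{(n)})\le C(x^*)$, so successive differences tend to zero. Each constraint is satisfied at least once in every $p$ steps. Thus every limit point is feasible and costs at most $C(x^*)$. ∎

## NONCONVERGENCE OF THE HYPERPLANES

Take five strata with unit costs, $N_1=N_2=N_3=100$ and $N_4=N_5=1000$. Write the variance constraints as

$$\sum_{i=1}^5k_{ji}\Big(\frac{100}{n_i}-\frac{100}{N_i}\Big)\le v_j,$$

and visit them in the order of the following table, where $\omega$ is a small positive number.

| Variable | $k_{j1}$ | $k_{j2}$ | $k_{j3}$ | $k_{j4}$ | $k_{j5}$ | $v_j$ |
|---|---|---|---|---|---|---|
| First | $1+2\omega$ | $1+2\omega$ | $2+\omega$ | $1+\omega$ | $1-\omega$ | $1.8+\omega$ |
| $A_1$ | 0 | 1 | 1 | 0 | 2 | 1.8 |
| $B_1$ | 1.9 | 0.7 | 1 | 2 | 0 | 1.8 |
| $A_2$ | 1 | 0 | 1 | 0 | 2 | 1.8 |
| $B_2$ | 1 | 1.9 | 0.7 | 2 | 0 | 1.8 |
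| $A_3$ | 1 | 1 | 0 | 0 | 2 | 1.8 |
| $B_3$ | 0.7 | 1 | 1.9 | 2 | 0 | 1.8 |
| $A_4$ | 1 | 1 | 1 | 0 | 2 | 1.8 |
| $B_4$ | 1.39 | 1.39 | 1.39 | 2 | 0 | 1.8 |

Taken alone, the first constraint costs nearly 500 and each of the others costs at most 401. The start therefore agrees with Bethel's advice to begin at the most expensive constraint.

With $y_i=100/n_i$, every average of the rows has the form

$$(1-s)y_4+(1+s)y_5+\sum_{i=1}^3(1+q+\rho_i)(y_i-1)\le2+q. \tag{4}$$

Let $e_1,e_2,e_3$ be the unit vectors of $\mathbb R^3$, put $e_4=0$, and define

$$m_1=-(0.1,\,0.3,\,0),\quad m_2=-(0,\,0.1,\,0.3),\quad m_3=-(0.3,\,0,\,0.1),\quad m_4=(0.39,\,0.39,\,0.39).$$

In the coordinates $(s,\rho,q)$ the last eight rows are $A_i=(1,-e_i,0)$ and $B_i=(-1,e_i+m_i,0)$.

It is convenient to use $(S,R,W)=(s,\rho,1)/q$. Initially $S=-1$, $R=(1,1,1/\omega)$ and $W=1/\omega$. A step $\beta<1$ toward a row $(\bar s,\bar\rho,0)$ becomes

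$$(S,R,W)\longmapsto(S,R,W)+g\,(\bar s,\bar\rho,1),\qquad g=\frac{\beta W}{1-\beta}. \tag{5}$$

Call $g$ the *length* of the step. The step adds $g$ to the corresponding coordinate of $W\alpha$ and leaves its other coordinates unchanged.

Two lemmas are needed. Their proofs follow that of the theorem. The first is a perturbed discrete form of the spiral found by Bernard and El Kharroubi (1991) for oblique reflection in an orthant; see also Bramson, Dai and Harrison (2010). All constants implied by $O(\cdot)$ in this section are absolute.

**Lemma 2.** Let $\psi:(0,\infty)\to[1,2]$ satisfy $\psi\le7/4$ on $(0,1]$ and $\psi=2$ on $[2,\infty)$. Suppose that round $t=0,1,\dots$ takes $R^t$ to $R^{t+1}$ by the four successive moves

$$R\longmapsto R+g_im_i+\text{error},\qquad i=1,2,3,4.$$

Here $g_i=\psi(R_i)$ for $i\le3$, evaluated just before the move, and $g_4=2$. Suppose each error has coordinates at most $\eta_t$ in absolute value, where $\eta_t$ is nonincreasing. There are absolute constants $\eta_*,r_*>0$ such that the following hold if $\eta_0\le\eta_*$ and $R^0\in[0.9,2]^2\times[r_*,\infty)$.

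(a) The result of every move, with or without its error, has all coordinates at least $1/20$.

(b) For each $i\le 3$, $\liminf R^t_i/t=0$ and $\limsup R^t_i/t>0$.

(c) If $\eta_t\to0$, the limit points of $50R^t/t$ form the boundary of the triangle with vertices $e_1,e_2,e_3$.

**Lemma 3.** Define $g_i$ as in Lemma 2, with $\psi(r)=\min\{2,(6+r)/4\}$. There is an absolute constant $K$ with the following property. Suppose that $q$ is sufficiently small, that $|S+1|\le Kq$, and that $R$ and $R+g_im_i$ have all coordinates at least $1/20$. Then the searches toward $A_i$ and then $B_i$ both have length $g_i+O(q)$. Afterward $|S+1|\le Kq$ holds again, and $y_1=y_2=y_3=y_4=1$.

**Theorem 2.** For every sufficiently small $\omega>0$, algorithm (3) for this bounded problem gives $n_i\to100$ in all five strata, but neither the hyperplanes nor the weights converge. The limit points of $H^{(n)}$ are exactly the hyperplanes

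$$y_4+y_5+\sum_{i=1}^3(1+\rho_i)(y_i-1)=2$$

for which $\rho$ lies on the boundary of the triangle with vertices $e_1/780$, $e_2/780$, $e_3/780$.

*Proof:* By Lemma 3 and (5), the pair $A_i,B_i$ adds $g_im_i+O(q)$ to $R$ and $2g_i+O(q)$ to $W$. The four pairs therefore perform a round of Lemma 2, with $\eta_t$ a constant multiple of the value of $q$ at the start of the round. Part (a) of that lemma supplies, inductively, the hypothesis of Lemma 3 for each next pair.

It must be checked that nothing happens when the first constraint is revisited. After $B_4$ the first four $y_i$ equal 1, so equality in (4) gives $y_5-1=1/(W+S)$. The left side of the first constraint minus its right side is then

$$\frac{1-\omega}{W+S}-\omega .$$

Initially $W+S=(1-\omega)/\omega$. This sum increases at each $A_i$ and is unchanged at each $B_i$. The constraint is thus strictly satisfied, and by Lemma 1 the step is zero.

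It follows that the rounds continue indefinitely, that $W\to\infty$, and that $q$, $s$ and $\eta_t$ tend to zero. Let $\Gamma_i$ be the sum of the $g_i$ over the first $t$ rounds. Then $\Gamma_4=2t$ and

$$R^t=\sum_i\Gamma_im_i+o(t),\qquad W^t=2\sum_i\Gamma_i+o(t). \tag{6}$$

By Lemma 2(c), the coordinates of $R^t$ sum to $t/50+o(t)$. Hence $\Gamma_1+\Gamma_2+\Gamma_3=5.8t+o(t)$ and $W^t=15.6t+o(t)$. Thus

$$\rho=\frac{R^t}{W^t}=\frac1{780}\cdot\frac{50R^t}{t}+o(1).$$

Changes within a round tend to zero, so Lemma 2(c) gives the stated limit set. The weights determine the hyperplanes and therefore cannot converge. Finally, $y\to(1,\dots,1)$ along the ends of the rounds, and Theorem 1 extends this to the whole sequence. ∎

*Proof of Lemma 2:* Read the index $i-1$ cyclically in $\{1,2,3\}$. Apart from errors, coordinate $i$ loses $0.1g_i+0.3g_{i-1}\le0.8$ during the first three moves and gains $0.78$ in the fourth.

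Suppose a round begins with all coordinates at least $0.9$. For small $\eta_*$ they stay above $1/20$ throughout it. A coordinate that begins above 1 ends above $0.9$. A coordinate that begins at or below 1 is still at most 1 at its own move, so $g_i\le7/4$. Its net change is then at least

$$0.78-0.175-0.6-4\eta_*\ge0.$$

This proves (a) by induction.

Now put $Z=50R$ and $u_i=5(2-g_i)$. Over one round,

$$Z_i^{t+1}-Z_i^t=-1+u_i+3u_{i-1}+O(\eta_t),\qquad 0\le u_i\le5, \tag{7}$$

and $u_i=0$ whenever $Z_i^t>150$. These relations are unchanged by a cyclic relabeling.

Suppose that at time $T$ both $Z_1$ and $Z_2$ are at most 160 and $Z_3=r$ is large. This is the case at $T=0$. Write $\eta=\eta_T$, and let a *phase* run from $T$ to the first time $T'$ with $Z_3\le150$. During the phase $u_3=0$. Thus $Z_1$ decreases when it exceeds 150, and otherwise increases by at most 5. It remains in $[0,160]$, so over the first $h$ rounds of the phase

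$$\sum u_1=h+O(1+\eta h).$$

By (7), $Z_2^{T+h}=2h+\sum u_2+O(1+\eta h)$. This exceeds 150 once $h$ exceeds an absolute constant, so $\sum u_2=O(1)$. Consequently

$$Z^{T+h}=(0,\;2h,\;r-h)+O(1+\eta h). \tag{8}$$

The phase therefore ends, with $T'-T=r+O(1+\eta r)$. At its end $Z_3$ and $Z_1$ are at most 160, and $Z_2=2r+O(1+\eta r)$. The argument can be repeated with coordinates $3,1,2$ in the roles of $1,2,3$.

Let $T_k$ and $r_k$ be the successive values of $T$ and $r$. For suitable $\eta_*$ and $r_*$,

$$r_{k+1}\ge\tfrac32r_k,\qquad T_{k+1}-T_k\le2r_k,$$

and hence $T_k\le4r_k$. Each coordinate of $Z^{T_k}$ equals $r_k$ for every third $k$ and is at most 160 for the other $k$. This proves (b).

If $\eta_t\to0$, then $r_{k+1}/r_k\to2$ and $(T_{k+1}-T_k)/r_k\to1$. Summing the phase lengths gives $T_k/r_k\to1$. By (8), after relabeling,

$$\frac{Z^{T_k+h}}{T_k+h}=\frac{(0,\,2h,\,r_k-h)}{r_k+h}+o(1)$$

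uniformly over the phase. The right side traverses the side from $e_3$ to $e_2$ in steps tending to zero. Successive phases traverse successive sides, which proves (c). ∎

*Proof of Lemma 3:* Consider (4) with $|S|\le5$, all $R_i\ge-5$, and $q$ small. Give it the multiplier $1/(1+qz)$, where $|z|\le10$. For the cost $\sum1/y_i$, the Lagrangian is minimized over the box at

$$\begin{aligned}
y_4&=\Big(\frac{1+qz}{1-s}\Big)^{1/2}=1+\tfrac q2(z+S)+O(q^2),\\
y_5&=\Big(\frac{1+qz}{1+s}\Big)^{1/2}=1+\tfrac q2(z-S)+O(q^2),\\
y_i&=\max\Big\{1,\Big(\frac{1+qz}{1+q+\rho_i}\Big)^{1/2}\Big\}=1+\tfrac q2(z-1-R_i)_++O(q^2),\quad i\le3.
\end{aligned}$$

Here $r_+=\max\{r,0\}$, and $y_i$ is exactly 1 if $R_i\ge z-1$. This is the optimal allocation for (4) when (4) holds with equality. That condition reads

$$z+\tfrac12\sum_i(z-1-R_i)_+=1+O(q).$$

The left side has slope at least 1. Thus there is a solution $z=z_0+O(q)$, where $z_0\in[-4,1]$ solves the equation without its error term. If $R\ge0$, then $z_0=1$. If only $R_i$ is negative, then $z_0=1+R_i/3$.

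At this allocation the violation of a row $(\bar s,\bar\rho,0)$, divided by $q$, is

$$z_0-\bar sS+\tfrac12\sum_i(1+\bar\rho_i)(z_0-1-R_i)_++O(q). \tag{9}$$

Take a trial step of length $g\in[0,3]$ toward $A_i$, with $i\le3$. Only coordinate $i$ of $R$ can become negative, and $1+\bar\rho_i=0$. In terms of the value $R_i$ before the step, (9) becomes

$$2-g+\min\{0,(R_i-g)/3\}+O(q).$$

The main term has slope at most $-1$ and vanishes at $g=\psi(R_i)$. For $i=4$ it is simply $2-g$. By Lemma 1, the actual length is $g_i+O(q)$.

Next take a trial step toward $B_i$ whose length $g$ is within $1/100$ of $g_i$. The resulting vector $R$ is close enough to the original $R+g_im_i$ to be positive. Thus (9) equals $1+S+O(q)$ at the trial point, which is $g_i-g+O(q)$. Lemma 1 again gives the length $g_i+O(q)$.

After this step $B_i$ holds with equality. Hence $|1+S|\le Kq$, where $K$ is the error constant in (9), so the constant does not grow from one pair to the next. Also $z=1+O(q)$ and the $R_k$ are bounded away from zero, which gives $y_1=y_2=y_3=1$. Equality in $B_i$ then gives $y_4=1$. ∎

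Three features of the example deserve comment.

1. *The size of the oscillation is explicit.* At the corners of the triangle, (6) shows that $(\Gamma_1,\Gamma_2,\Gamma_3)/t$ approaches the cyclic shifts of $(66,68,69)/35$. With the rows scaled as in the table, the weight of $A_1$ has lower limit $22/182$ and upper limit $23/182$.

2. *Running means do not converge either.* Each $\rho_i$ is $o(1)$ throughout every third phase, and $T_{k+1}/T_k\to2$. A limit of the running means of $\rho$ would therefore be zero, although its coordinates would have to sum to $1/780$.

3. *Some degeneracy is unavoidable.* The eight binding constraints fall into two groups whose members differ only in the take-all strata. By Theorem 1, every limit point of the weights maximizes $G$, so any counterexample must have nonunique optimal weights.

## CONVERGENCE OF THE WEIGHTS

Nonuniqueness alone does not produce cycling. The next theorem shows that the bounds are essential to the example. It also strengthens Theorem 4 of Bethel (1986), since convergence of the hyperplanes does not by itself imply convergence of the weights when the $a_j$ are affinely dependent.

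**Theorem 3.** The weights in algorithm (3) converge for every unbounded problem. They also converge for every bounded problem whose optimum satisfies (2) strictly.

The proof compares the algorithm with cyclic projection onto half-spaces having no common point. Cycles of such projections were studied by Gubin, Polyak and Raik (1967). The form needed here is stated first and proved afterward.

Let nonzero vectors $d_j$, $j\in I$, span a Euclidean space $V$, and suppose that some strictly positive combination of them is zero. For $\xi\in V$ and $\theta\ge0$, project $\xi$ successively onto the half-spaces $\langle\,\cdot\,,d_j\rangle\ge\theta$. Write the $j$-th displacement as $\gamma_j(\xi,\theta)d_j$ and the final point as $P(\xi,\theta)$. Both $\gamma$ and $P$ are Lipschitz and positively homogeneous in $(\xi,\theta)$.

If $\gamma=0$, then $\xi$ lies in all the half-spaces, which forces $\theta=0$ and $\xi=0$. By compactness,

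$$\|\xi\|+\theta\le K\|\gamma(\xi,\theta)\|. \tag{10}$$

In this section $K$ denotes constants depending only on the problem.

**Lemma 4.** There are a nonzero vector $\bar\gamma\ge0$ and a Lipschitz, positively homogeneous function $\Phi\ge0$ such that

$$\|\gamma(\xi,\theta)-\theta\bar\gamma\|\le K\Phi(\xi,\theta),\qquad \Phi(P(\xi,\theta),\theta)\le\Phi(\xi,\theta).$$

The second inequality is strict whenever $\Phi(\xi,\theta)>0$.

*Proof of Theorem 3:* Begin with the unbounded problem, allowing arbitrary starting weights. The searches minimize the continuous, strictly convex function $f(a)=-\sum(c_ia_i)^{1/2}$. The result of each search depends continuously on its starting point, and $f$ decreases strictly if the point moves. A limit point of the iterates at the beginning of a cycle is therefore moved by none of the searches.

Such a point has no zero coordinate, since otherwise some search would have initial derivative $-\infty$. Hence $f$ is differentiable there, with nonnegative derivative toward every $a_j$. The point is thus the minimizer $a^*$ of $f$ on $D$. Monotonicity of the values now gives $a^{(n)}\to a^*$.

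If $a^*$ is reached, all later steps are zero. Otherwise every $d_j=a_j-a^*$ is nonzero, and so $\beta_n\to0$. If $\sum\beta_n<\infty$ the weights converge, so assume $\sum\beta_n=\infty$.

Let $I$ contain the indices that have positive weight in some representation of $a^*$ as an average of the $a_j$. The weights outside $I$ tend to zero. Averaging representations shows that a strictly positive combination of the $d_j$, $j\in I$, vanishes. Since $\nabla f(a^*)'d_j\ge0$ for all $j$, equality holds on $I$. Indices for which the inequality is strict eventually receive only zero steps.

Give $V=\operatorname{span}\{d_j:j\in I\}$ the inner product defined by the positive definite matrix $\nabla^2f(a^*)$. Near $a^*$, define $\xi(a)\in V$ and $\theta(a)\ge0$ by

$$\langle\xi(a),d\rangle=\nabla f(a)'d\quad(d\in V),\qquad \theta(a)=\nabla f(a)'(a-a^*).$$

Both vanish at $a^*$. At that point the derivative of $\xi$ is the identity on $V$, and $\nabla\theta=\nabla f$. Consequently a late step $\beta$ toward $a_j$ changes $\theta$ by $o(\beta)$. It changes $\xi$ by $\beta d_j+o(\beta)$ if $j\in I$, and by $O(\beta)$ otherwise.

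For $j\in I$, the derivative of $f$ at $a$ toward $a_j$ is $\langle\xi,d_j\rangle-\theta$. After the search this is nonnegative, and it is zero if $\beta>0$. In terms of the values before the search, therefore,

$$\beta=\frac{(\theta-\langle\xi,d_j\rangle)_+}{\|d_j\|^2}+o(\beta).$$

Let $\xi_t,\theta_t,\alpha^t$ be the values at the start of cycle $t$. Let $\beta^t$ be the vector of steps in that cycle, and let $b_t$ be their sum. Extend $\gamma$ and $\bar\gamma$ by zero outside $I$. The preceding estimates give

$$\|\xi_{t+1}-P(\xi_t,\theta_t)\|+|\theta_{t+1}-\theta_t|+\|\beta^t-\gamma(\xi_t,\theta_t)\|\le E_t, \tag{11}$$

where $E_t=o(b_t)+K\sum_{j\notin I}\beta^t_j$. Together with (10), this implies $\|\xi_t\|+\theta_t\le Kb_t$.

Discard finitely many cycles so that these estimates apply and all steps are below 1. Put $W_0=1$ and $W_{t+1}=W_t\prod_j(1-\beta_j^t)^{-1}$. Then $W_t\to\infty$. In each coordinate, $W_{t+1}\alpha^{t+1}-W_t\alpha^t=(1+o(1))W_t\beta^t$. Hence

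$$\alpha^\tau=W_\tau^{-1}\sum_{t<\tau}W_t\beta^t+o(1). \tag{12}$$

Summing all coordinates, and then those outside $I$, yields

$$\sum_{t<\tau}W_tb_t=(1+o(1))W_\tau,\qquad \sum_{t<\tau}W_tE_t=o(W_\tau). \tag{13}$$

Fix $\varepsilon>0$. On the compact set where $\|\xi\|+\theta=1$ and $\Phi\ge\varepsilon$, the decrease in Lemma 4 is bounded away from zero. By homogeneity there is $K_\varepsilon$ such that, for all $(\xi,\theta)$,

$$\Phi(\xi,\theta)\le\varepsilon(\|\xi\|+\theta)+K_\varepsilon\big[\Phi(\xi,\theta)-\Phi(P(\xi,\theta),\theta)\big].$$

Writing $\Phi_t=\Phi(\xi_t,\theta_t)$ and using (11),

$$\Phi_t\le\varepsilon Kb_t+K_\varepsilon(\Phi_t-\Phi_{t+1}+KE_t). \tag{14}$$

Since $\Phi_t\to0$, summation by parts gives

$$\sum_{t<\tau}W_t(\Phi_t-\Phi_{t+1})\le\Phi_0+\sum_{t<\tau}(W_{t+1}-W_t)\Phi_{t+1}=o(W_\tau).$$

Multiply (14) by $W_t$, sum, and apply (13). As $\varepsilon$ is arbitrary, $\sum_{t<\tau}W_t\Phi_t=o(W_\tau)$. Lemma 4 and (11) now give

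$$\sum_{t<\tau}W_t\|\beta^t-\theta_t\bar\gamma\|=o(W_\tau).$$

By (12), $\alpha^\tau$ differs by $o(1)$ from a multiple of $\bar\gamma$. Its coordinates sum to 1, so it tends to $\bar\gamma/\sum_j\bar\gamma_j$. Changes within a cycle tend to zero, and the unbounded case is proved.

In a bounded problem with an interior optimum, Theorem 1 makes $x^{(n)}$ interior for large $n$. It is then also the unbounded optimum for $a^{(n)}$. By Lemma 1, $x^{(n+1)}$ satisfies every constraint on the segment searched, so $a^{(n+1)}$ maximizes the unbounded $G$ on that segment. This maximizer is unique unless the segment is a single point, in which case both versions take a zero step. The two algorithms thus coincide from some step onward. ∎

*Proof of Lemma 4:* Projections onto convex sets are firmly nonexpansive. Applying this fact to each half-space in turn gives

$$\|P(\xi,\theta)-P(\tilde\xi,\theta)\|^2\le\|\xi-\tilde\xi\|^2-\sum_j\big(\gamma_j(\xi,\theta)-\gamma_j(\tilde\xi,\theta)\big)^2\|d_j\|^2. \tag{15}$$

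With $\theta=0$ and $\tilde\xi=0$, (10) and (15) show that $\|P(\xi,0)\|\le\lambda\|\xi\|$ for some $\lambda<1$. Hence $\|P(\xi,1)\|\le\lambda\|\xi\|+K$. The set $F$ of fixed points of $P(\cdot,1)$ is therefore compact, and it is nonempty by Brouwer's theorem. By (15), all its points have the same step vector $\bar\gamma$, which is nonzero by (10).

Let $\Phi(\xi,\theta)$ be the distance from $\xi$ to $\theta F$. This function is Lipschitz and positively homogeneous. Apply (15) with $\tilde\xi$ a nearest point of $\theta F$. Both inequalities of the lemma follow.

Equality in the second requires $\gamma(\xi,\theta)=\theta\bar\gamma$. In that case $P(\xi,\theta)-\xi=\theta\sum\bar\gamma_jd_j=0$. For $\theta>0$ this means $\xi\in\theta F$, while for $\theta=0$ inequality (10) gives $\xi=0$. Either way $\Phi(\xi,\theta)=0$. ∎

## THE FRANK–WOLFE ALGORITHM

A prescribed order of search is not essential to the cycling. The Frank–Wolfe algorithm with exact line search chooses a vertex minimizing the current linear approximation of the objective, and then minimizes the objective on the segment to that vertex. A small perturbation forces this rule to visit the pairs $A_i,B_i$ in turn.

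**Theorem 4.** For $(\zeta,\rho,q)\in\mathbb R^4\times\mathbb R^3\times\mathbb R$, let

$$f(\zeta,\rho,q)=\tfrac12\|\zeta\|^2+\tfrac12\sum_{i=1}^3(-\rho_i)_+^2+\tfrac12(1+q)^2 .$$

There are a simplex in $\mathbb R^8$ with rational vertices and a nonempty open set of starting points in it from which the Frank–Wolfe iterates for $f$, with exact line search, do not converge. The minimizing vertex is unique at every step.

*Proof:* Let $\hat e_1,\dots,\hat e_4$ be the unit vectors of $\mathbb R^4$, indexed cyclically, and let $\kappa>0$ be a small rational number. Take the vertex $(0,0,1)$ together with

$$A_i=\tfrac23(\hat e_i,\,-e_i,\,0),\qquad B_i=(-2\hat e_i-\kappa\hat e_{i+1},\;2e_i+2m_i,\;0),\qquad 1\le i\le4,$$

where $e_4=0$ as before. When $\kappa=0$,

$$\tfrac32A_i+\tfrac12B_i=(0,m_i,0),\qquad 0.975(m_1+m_2+m_3)+m_4=0.$$

The eight vectors then span the subspace $q=0$ and have a strictly positive combination equal to zero. They form a seven-dimensional simplex with the origin in its relative interior, and this remains true for small $\kappa$. The full simplex therefore contains every point near the origin with $q>0$.

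Use the coordinates $(Y,R,W)=(\zeta,\rho,1)/q$, in which steps again have the form (5). Let $R^-$ have coordinates $(-R_i)_+$, and define the *score* of a vertex $(\bar\zeta,\bar\rho,0)$ to be $Y'\bar\zeta-(R^-)'\bar\rho$. The inner product of $\nabla f$ with that vertex is $q$ times its score. The inner product with $(0,0,1)$ is positive. When $Y$ and $R^-$ are bounded, the derivative of $f$ toward $(\bar\zeta,\bar\rho,0)$ is

$$q\,\big(\text{score}-1+O(q)\big). \tag{16}$$

By convexity, the sign of (16) at trial points locates the result of a search.

Put $Y_*=-\tfrac12+\tfrac\kappa4$, and define $g_i$ as in Lemma 2 with $\psi(r)=\min\{2,1+r/2\}$. Suppose that $q\le\kappa^2$, that $R$ and $R+g_im_i$ have all coordinates at least $1/20$, and that

$$Y_*-2\kappa<Y_i<Y_*-\kappa/5,\qquad |Y_k-Y_*|<\kappa/10\quad(k\ne i). \tag{17}$$

The score of each $A_k$ is $2Y_k/3<0$, and that of each $B_k$ is $1+O(\kappa)$. Thus $A_i$ is the unique choice. After a trial step of length $3g/2$ its score is

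$$\tfrac23\big(-\tfrac12+g+(g-R_i)_+\big)+O(\kappa),$$

with the last term in parentheses omitted for $i=4$. By (16), the search gives $g=g_i+O(\kappa)$.

At this point $R^-=(2-g_i)e_i+O(\kappa)$. Up to $O(\kappa)$, the score of $B_i$ is $-2.6-0.2g_i$, while every other score is at least $-1/3$. Hence $B_i$ is the unique next choice.

For a trial step toward $B_i$ of length $\tilde g/2$, with $|\tilde g-g_i|\le1/100$, the resulting $R$ is positive and the score is $1+2(\tilde g-g_i)+O(\kappa)$. The search therefore gives $\tilde g=g_i+O(\kappa)$. It lowers $Y_{i+1}$ by $\kappa\tilde g/2$, which lies between $0.4\kappa$ and $1.1\kappa$. At its end (16) vanishes, so

$$-2Y_i-\kappa Y_{i+1}=1+O(q),$$

and hence $Y_i=Y_*+O(\kappa^2)$. For small $\kappa$, (17) now holds with $i+1$ in place of $i$. The pair has added $g_im_i+O(\kappa)$ to $R$ and $2g_i+O(\kappa)$ to $W$.

Start at any point that satisfies (17) for $i=1$, has $R\in(1,2)^2\times(r_*,r_*+1)$, and has $q>0$ sufficiently small. These points form a nonempty open subset of the simplex. By induction and Lemma 2(a), the pairs perform the rounds of that lemma indefinitely, with errors $O(\kappa)$.

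Each round increases $W$ by an amount between 1 and 17. Lemma 2(b) now shows that each $\rho_i=R_i/W$, taken at the ends of the rounds, has lower limit zero and a positive upper limit. ∎

## CONCLUSIONS

With exact searches, Bethel's convergence theorem extends to the individual weights whenever no sample size is at a bound. Bounds can be built into the one-constraint subproblems without losing convergence of the sample sizes. Convergence of the hyperplanes, on which the original proof rests, cannot be extended to all such problems: three take-all strata are enough to destroy it. Stable sample sizes should therefore not be taken as evidence that the multipliers have settled.

The cases in which only one or two strata are at a bound are not decided here. The finite grid used in Bethel's PASCAL program has not been analyzed.
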